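# NONLINEAR LAYERS VERSUS LONGER WALKS IN REGULAR COMMUNITY RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph neural network can reach distant vertices by stacking nonlinear layers or by running a longer linear walk inside each layer. We determine what each choice contributes to a statistical task: recovering $q\ge3$ equal planted communities in a regular graph below the Kesten–Stigum threshold. Vertices carry Gaussian features of strength $\delta$, a fraction $\rho$ of the edges is rewired, and the graph size tends to infinity first. For predictors that read $R$ hops, put $H=\min(R,1/\rho)$.

For large $H$, we prove that $L$-layer networks with polynomial filters and quadratic activations need strength exactly $H^{-(2-2^{1-L})}$, up to constant factors. Thus, for small $\rho>0$, each further layer solves instances that no width or walk length can solve without it. Over all $R$-hop predictors, with no architectural restriction, the threshold is $H^{-2}$. Quadratic networks attain it with $(1+o(1))\log_2\log H$ layers, and they need that many. Two layers suffice if the second propagates with input-dependent matrix weights, at a logarithmic cost in reach.

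## 1 INTRODUCTION

Graph neural networks alternate propagation along edges with nonlinear updates at vertices. Many architectures replace most of the nonlinear steps by one polynomial in the adjacency matrix (Wu et al., 2019; Gasteiger et al., 2019; Chien et al., 2021). The RicciMP layer of Anonymous (2026) makes the order of this polynomial a separate control, and its authors ask whether longer walks can replace layers. Their long-range experiments suggest that this is often possible. Their expressivity theorem cannot settle the matter, because the stable distinctions it describes do not depend on the order.

We answer the question on a model close to that paper's community benchmark: regular graphs with prescribed degrees between communities and weak Gaussian features. Below the spectral threshold, a linear walk in this model neither amplifies nor attenuates the community signal. Evidence accumulates only linearly with distance, which makes the contribution of each nonlinear step visible as a change of exponent.

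**Main contributions.** For at least three communities, below the Kesten–Stigum threshold and in the large-graph limit, we prove the following.

- **The exchange rate between layers and walks.** We find the feature strength needed by $L$-layer quadratic networks for every $L$, up to constants. The lower bound allows arbitrary widths, weights and filters. For a single filter it also allows an arbitrary nonlinearity before or after propagation.
- **The limit of local prediction.** We find the strength needed by arbitrary local predictors, including belief propagation, and the number of quadratic layers needed to match them.
- **The effect of adaptive weights.** One linear layer followed by a walk with input-dependent matrix weights attains the optimal threshold when reach is unrestricted and $\rho>0$.

### 1.1 RELATED WORK

**Linear and nonlinear propagation.** Chen et al. (2021) separate message passing from linear propagation followed by an MLP by counting distinguishable rooted graphs. Wei et al. (2022) compare nonlinear and linear aggregation in a contextual block model. Baranwal (2026) studies the value of depth on either side of the Kesten–Stigum threshold. We know of no earlier matching bounds for each number of layers when the propagation order is free.

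**Regular planted communities.** Brito et al. (2016) give efficient recovery of two communities above the spectral threshold. Barucca (2017) proposes using exact community eigenvectors below it. Bandeira et al. (2021) identify the Kesten–Stigum threshold of the model, and conjecture that detection below it is hard once edge noise is added. These works use no node features. We find how much feature signal a local method needs in that regime.

**Methods.** Our linear step is a weighted census of a tree (Kesten & Stigum, 1966), written with the non-backtracking operator (Krzakala et al., 2013). The polynomial lower bound uses the cumulant inequality of Schramm & Wein (2022). The unrestricted lower bound expands belief propagation around its uninformative fixed point, following Janson & Mossel (2004) and Sly (2011). The new ingredients are a product step whose error can be iterated, its realization with ordinary node filters, and a cumulant count that matches it at every depth.

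## 2 WARM-UP: REGULAR COMMUNITIES AND A SINGLE WALK

**The graph.** Fix $q\ge3$ and a symmetric $q\times q$ matrix $B$ of nonnegative integers with row sums $d\ge3$. Label $n$ vertices by $\sigma$ to form $q$ equal communities. Draw a uniform simple graph in which each vertex labeled $a$ has exactly $B_{ab}$ neighbors labeled $b$. Select each edge independently with probability $\rho\in[0,1/10]$, cut the selected edges, and pair the resulting half-edges uniformly. Let $A$ be the final adjacency matrix.

Write $W=\mathbf 1^\perp\subset\mathbb R^q$. Throughout, we assume the model is below the Kesten–Stigum threshold:

$$|\lambda|<2\sqrt{d-1}\quad\text{for every eigenvalue }\lambda\text{ of }B|_W. \tag{1}$$

An example is four communities with four neighbors inside and two in each other community. Here $d=10$ and $\lambda=2$.

**Features and risk.** For $0<\delta\le1$, vertex $v$ has feature $Y_v$ and target $x_v$:

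$$Y_v=\sqrt\delta\,e_{\sigma(v)}+\xi_v,\qquad x_v=e_{\sigma(v)}-\tfrac1q\mathbf 1\in W,$$

where the $\xi_v\sim N(0,I_q)$ are independent. A predictor of *reach* $R\ge1$ is an isomorphism-invariant, square-integrable function $\hat x_v$ of the $R$-hop neighborhood of $v$ and its features. Its *risk* is

$$\lim_{n\to\infty}\frac{\mathbb E\|\hat x_o-x_o\|^2}{\mathbb E\|x_o\|^2},$$

where $o$ is a uniform vertex. Predicting zero has risk one. The *horizon* is $H=\min(R,1/\rho)$.

**Proposition 1** (One filter). *Let $\hat x$ have either form*

$$\varphi\Big(\sum_{r=0}^R A^rYU_r\Big)\qquad\text{or}\qquad\sum_{r=0}^RA^r\varphi(Y)U_r,$$

*where $\varphi$ is any nodewise map and the $U_r$ are any matrices. Its risk is at least $1-C\delta H$, with $C$ depending only on $B$.*

**Why multiplication helps.** The following description is informal; Appendix B proves it. Without rewiring, each distance from a vertex supplies an estimate of its label with variance of order $1/\delta$. Averaging $K$ distances gives variance $V\approx1/(\delta K)$.

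Now multiply estimates from two different branches at a vertex. For $q\ge3$, the product again estimates that vertex's label, with the larger variance $V^2$. However, products formed at different vertices have almost uncorrelated errors, so a second walk can average them. The new variance is $V^2/K$. This is an improvement when $V\ll K$, that is, when $\delta K^2\gg1$.

## 3 LAYERS AND PROPAGATION

**Polynomial-filter networks.** Starting from $h^0=Y$, a network computes

$$h^\ell=\varphi_\ell\Big(\sum_{r=0}^{K_\ell}A^rh^{\ell-1}U_{\ell r}\Big),\qquad \ell=1,\dots,L, \tag{2}$$

and outputs $h^L$. The maps $\varphi_\ell$ act nodewise, and widths are unrestricted. Its reach is at most $\sum_\ell K_\ell$, and our constructions keep this sum below the stated reach. We call the network *quadratic* if $\varphi_1,\dots,\varphi_{L-1}$ have degree at most two and $\varphi_L$ is affine. Residual connections and bilinear gates are special cases. The output then has degree at most $2^{L-1}$ in the features.

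**Gated filters.** A *gated filter* on node states $h$ starts from $g^0=h$ and iterates

$$g^{t+1}_v=G_t(h_v)\,g_v^t+G_t'(h_v)\,(Ag^t)_v, \tag{3}$$

where $G_t,G_t'$ are affine matrix-valued maps. Each step is linear in the propagated state. Its weights depend only on the input $h$ of the layer.

## 4 WHAT THE NETWORKS CAN RECOVER

Fix $B$ as in Section 2 and $\varepsilon\in(0,1/2)$. In each theorem, the constants $c,C,H_0>0$ depend only on $B$ and $\varepsilon$, and in Theorem 2 also on $L$. We assume $H\ge H_0$.

**Theorem 2** (Layers and walk length). *Fix $L\ge1$ and put $\gamma_L=2-2^{1-L}$.*

1. *If $\delta\ge CH^{-\gamma_L}$, some $L$-layer quadratic network of reach at most $R$ has risk at most $\varepsilon$.*
2. *If $\delta\le cH^{-\gamma_L}$, every $L$-layer quadratic network of reach at most $R$ has risk at least $1-\varepsilon$.*

The exponents are $1,\frac32,\frac74,\frac{15}8,\dots$ Suppose $\rho>0$ is small and $C\rho^{\gamma_{L+1}}\le\delta\le c\rho^{\gamma_L}$. Then $L+1$ quadratic layers succeed, whereas $L$ quadratic layers fail at every walk length. When $\rho=0$, walks can compensate for missing layers, but the necessary reach is $\Theta(\delta^{-1/\gamma_L})$.

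**Theorem 3** (All local predictors).

1. *If $\delta\le cH^{-2}$, every predictor of reach $R$ has risk at least $1-C/H$.*
2. *If $\delta\ge CH^{-2}$, some quadratic network with at most $\log_2\log H+C$ layers and reach at most $R$ has risk at most $\varepsilon$.*
3. *For every fixed $b$, if $\delta\le bH^{-2}$, a quadratic network of reach at most $R$ and risk at most $1-\varepsilon$ has at least $(1-o(1))\log_2\log H$ layers as $H\to\infty$.*

Part 1 covers RicciMP with any fixed cycle order, once the radius needed to count cycles is included in $R$.

**Theorem 4** (Input-dependent propagation). *If $\delta\ge C\min(R/\log R,\,1/\rho)^{-2}$, one linear layer followed by one gated filter attains risk at most $\varepsilon$ with reach at most $R$.*

The table summarizes the least sufficient strength, up to constants.

| Predictors | Any finite reach, small $\rho>0$ | Reach $R$, $\rho=0$ |
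|---|---|---|
| One filter, any nonlinearity on one side | $\rho$ | $R^{-1}$ |
| $L$ quadratic layers | $\rho^{\,2-2^{1-L}}$ | $R^{-(2-2^{1-L})}$ |
| Linear layer and gated filter | $\rho^2$ | between $R^{-2}$ and $R^{-2}\log^2R$ |
| All local predictors | $\rho^2$ | $R^{-2}$ |

**Scope of the theory.** The graph size tends to infinity with the predictor fixed, so the lower bounds do not constrain global algorithms. Theorem 2(2) and Theorem 3(3) use the polynomial degree of the network and are not claimed for ReLU activations. The upper bounds construct weights from $B,\delta,\rho$, use width $O(H)$, and do not analyze training. The gates in Theorem 4 are signed matrices, which are more general than RicciMP's positive scalar conductances.

## 5 DISCUSSION

In this model, a walk with fixed weights accumulates evidence additively. Each quadratic layer halves the remaining gap between its exponent and the optimal exponent two. Input-dependent weights permit repeated multiplication within one walk, and can therefore close that gap.

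We leave open whether scalar conductances can do the same. We also leave open the threshold for two communities. Our lower bounds remain valid there, but the product step is unavailable because the square of a centered label is constant.

## A THE LIMITING TREE

Put $\theta=(d-1)^{-1/2}$. Unless stated otherwise, constants $C$ depend only on $B$ and may change between occurrences.

**Local limit.** Give each half-edge an *intended label*: the label of the neighbor it led to before rewiring. The original graph has a bounded expected number of cycles of each fixed length, and a rewired half-edge meets an asymptotically uniform half-edge. Exploring from $o$ therefore gives the following process on the $d$-regular tree in the limit.

The root label is uniform. At a vertex labeled $b$, the intended labels consist of $B_{ba}$ copies of each $a$, in random order. The *state* $\eta_u$ of a non-root vertex is its label together with the intended label of its half-edge toward the root. Consider a half-edge of $u$ that points away from the root and has intended label $a$. With probability $1-\rho$, it leads to a child with state $(a,\sigma(u))$. Otherwise it leads to a child with an independent state drawn from

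$$\pi(a,b)=B_{ab}/(qd).$$

These choices are independent across half-edges. There are finitely many labeled $R$-hop neighborhoods, so the risk of a predictor equals its risk on this tree.

The *branch* at $u$ consists of $u$ and its descendants. Given $\eta_u$, it is independent of everything outside it. Every state has law $\pi$. Along a path from the root, the states form a Markov chain with kernel $T=(1-\rho)T_0+\rho\Pi$, where every row of $\Pi$ is $\pi$ and

$$(d-1)(T_0F)(b,c)=\sum_aB_{ab}F(a,b)-F(c,b).$$

For a state $(a,b)$, define $X(a,b)=(e_a-\mathbf 1/q,\ e_b-\mathbf 1/q)\in W\times W$, and write $X_u=X(\eta_u)$. Let $P_1,P_2$ be the two projections, so $P_1X_u=x_u$. Define

$$M_0(y,z)=(By-z,\ (d-1)y),\qquad M=(1-\rho)M_0.$$

**Lemma 5** (Critical propagation). *We have $\|M_0^r\|\le C\theta^{-r}$ for every $r\in\mathbb Z$. The functions of $\pi$-mean zero carry an inner-product norm, depending only on $B$, for which $\|TF\|\le(1-\rho)\theta\|F\|$. Consequently each row of $T^r-\Pi$ has $\ell^1$ norm at most $C((1-\rho)\theta)^r$.*

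*Proof.* Each eigenvector of $B|_W$ gives an invariant plane of $M_0$ with characteristic polynomial $t^2-\lambda t+d-1$. By (1), its roots are distinct and have modulus $\theta^{-1}$. This proves the first claim.

For the second, use the standard decomposition of the non-backtracking operator. On linear functions of $X$, we have $(d-1)T_0\langle w,X\rangle=\langle w,M_0X\rangle$. Their orthogonal complement among mean-zero functions consists of the $F$ whose two $\pi$-weighted marginals vanish. There $(d-1)T_0$ is the involution $F(a,b)\mapsto-F(b,a)$. Thus $T_0$ is diagonalizable over $\mathbb C$ on mean-zero functions, with eigenvalues of modulus $\theta$ or $\theta^2$. Declare an eigenbasis orthonormal and restrict the resulting norm to real functions. ∎

**Branch sums.** For a function $F$ on directed edges, let

$$(\mathcal SF)(u\to v)=\sum_{a\in N(u)\setminus\{v\}}F(a\to u).$$

On the tree, $F_u$ denotes the value on the edge from $u$ to its parent. Thus $(\mathcal S^rF)_u$ sums $F$ over the descendants $r$ levels below $u$.

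For a child $a$ of $u$, let $X_a^\circ$ be the value of $X_a$ if their edge is not rewired. Put $\omega_a=X_a-(1-\rho)X^\circ_a$. The prescribed degrees give $\sum_aX_a^\circ=M_0X_u$. Hence $\mathcal SX=MX+\mathcal S\omega$, and by induction

$$M^{-j}\mathcal S^jX=X+\sum_{i=1}^jM^{-i}\mathcal S^i\omega. \tag{4}$$

By "outside the branch at $a$" we include the intended labels at its parent, but not whether the edge to $a$ was rewired. Given everything outside that branch, $\omega_a$ has mean zero and second moment at most $C\rho$. In particular, distinct $\omega_a$ are orthogonal.

## B PROOFS OF THE UPPER BOUNDS

### B.1 Two estimation steps

A *$V$-estimator* is a rule $m$ that computes $m_u\in W\times W$ from the features in a bounded part of the branch at $u$. The rule is isomorphism-invariant and the same on every directed edge. Its error $\nu=m-X$ must satisfy

$$\mathbb E[\nu_u\mid\eta_u]=0,\qquad\mathbb E[\|\nu_u\|^2\mid\eta_u]\le V.$$

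An unconditional second-moment bound gives a conditional one at the cost of the factor $1/\min\pi\le qd$, which we absorb into $C$.

Fix $K\ge1$ with $\rho K\le1$. Then $\|M^r\|\le C\theta^{-r}$ for $|r|\le K+2$. Since $P_2M=(1-\rho)(d-1)P_1$,

$$I=M^{-(r+1)}\big(P_1M^{r+1},\ (1-\rho)(d-1)P_1M^r\big).$$

Averaging over $0\le r<K$ gives linear maps $\Gamma_0,\dots,\Gamma_K:W\to W\times W$ with

$$\sum_r\Gamma_rP_1M^r=I,\qquad\|\Gamma_r\|\le C\theta^r/K.$$

Substituting (4) yields

$$\sum_r\Gamma_r\mathcal S^rP_1X=X+\sum_{i=1}^K\Lambda_i\mathcal S^i\omega,\qquad\Lambda_i=\sum_{r\ge i}\Gamma_rP_1M^{r-i}. \tag{5}$$

Here $\|\Lambda_i\|\le C\theta^i$. Level $i$ contains $\theta^{-2i}$ vertices, so the sum involving $\omega$ is centered and has second moment at most $C\rho K$.

**Lemma 6** (Linear step). *Let $y_u$ be the projection of $Y_u/\sqrt\delta$ onto $W$. Then $m_1=\sum_r\Gamma_r\mathcal S^ry$ is a $C\big(1/(\delta K)+\rho K\big)$-estimator.*

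*Proof.* We have $y_u=x_u$ plus independent centered noise of second moment at most $q/\delta$. This noise contributes at most $C\delta^{-1}\sum_r\theta^{-2r}\|\Gamma_r\|^2\le C/(\delta K)$. Equation (5) handles the rest. ∎

Let $\beta(y,z)$ be $q/(q-2)$ times the projection of the coordinatewise product $y\odot z$ onto $W$. This map is bilinear, and $\beta(x_u,x_u)=x_u$. This is the only use of $q\ge3$ in the construction.

Given estimators $m,m'$, define for $0\le r\le K$

$$t^r=(1-\rho)^{-1}P_2M^{r-K}\mathcal S^{K-r}m,$$

and define $t'^{\,r}$ from $m'$ in the same way. With $a,b$ ranging over children of $w$, set

$$y^r_w=\frac{\sum_{a\ne b}\beta(t^r_a,t'^{\,r}_b)}{(d-1)(d-2)},\qquad\tilde m=\sum_{r=0}^K\Gamma_r\mathcal S^ry^r,$$

$$m*m'=(M^2-I)^{-1}(\mathcal S^2-I)\,\tilde m. \tag{6}$$

The last correction allows realization with node states. The inverse is bounded because the eigenvalues of $M^2$ have modulus $(1-\rho)^2(d-1)\ge1.62$.

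**Lemma 7** (Product step). *If $m$ is a $V$-estimator and $m'$ is a $V'$-estimator, then $m*m'$ is a*

$$C\Big(\frac{(V+1)(V'+1)}K+\rho K\Big)\text{-estimator}.$$

*Proof.* We expand the error of $\tilde m_u$ in centered terms and bound its linear and bilinear parts separately. Let $|z|$ denote depth below $u$.

**Expansion.** Every value of $m$ or $m'$ used by $\tilde m_u$ is at depth $K+1$. For $1\le|z|\le K+1$, put

$$J_z=\omega_z+\mathbf 1_{\{|z|=K+1\}}\nu_z,$$

and define $J'_z$ using $\nu'$. Given everything outside the branch at $z$, both are centered. The conditional second moment of $J_z$ is at most $C\rho$ above the last level and at most $C(\rho+V)$ on it. The same holds for $J'_z$ with $V'$.

If $a$ is a child of $w$ and $|w|=r$, then (4) and $P_2X_a^\circ=x_w$ give

$$t^r_a=x_w+(1-\rho)^{-1}P_2\sum_zM^{|a|-|z|}J_z,$$

where $z$ ranges over the branch at $a$ down to depth $K+1$. Substitute into (6) and use $\beta(x_w,x_w)=x_w$. Apart from the $\omega$-sum in (5), the error $\tilde m_u-X_u$ equals

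$$\sum_zL_zJ_z+\sum_zL'_zJ_z'+\sum_{z,z'}Q_{zz'}(J_z,J'_{z'}). \tag{7}$$

The last sum runs over pairs in which neither vertex lies in the other's branch. Each $Q_{zz'}$ is deterministic, and $L_z,L'_z$ depend only on the labels of strict ancestors of $z$. Every term is therefore centered given $\eta_u$.

**Linear terms.** Let $w_0,\dots,w_{|z|-1}$ be the ancestors of $z$, starting at $u$. The matrix $L_z$ is a sum of deterministic linear functions of the $x_{w_r}$, each of norm at most $C\theta^{|z|}/K$. Lemma 5 gives $\|\mathbb E\,x_{w_r}x_{w_s}^\top\|\le C\theta^{|r-s|}$. Using the Frobenius norm,

$$\mathbb E\|L_z\|^2\le C\theta^{2|z|}K^{-2}\sum_{r,s\le K}\theta^{|r-s|}\le C\theta^{2|z|}/K.$$

Terms with different $z$ are orthogonal, by conditioning outside the branch of a deeper one. Summing by levels bounds the second moment of the first sum in (7) by $C(V+\rho K)/K$. The second sum is treated identically.

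**Bilinear terms.** Terms belonging to different unordered pairs are orthogonal. To see this, choose a deepest vertex $z$ among those occurring in exactly one of the two pairs. Another vertex of these pairs inside the branch at $z$ would occur in both pairs. It would then be paired with $z$, which is impossible. Hence we may condition outside the branch at $z$ and use centering.

Each pair $z,z'$ has a unique last common ancestor $w$. If $|w|=r$, then

$$\|Q_{zz'}\|\le CK^{-1}\theta^r\,\theta^{|z|-r}\,\theta^{|z'|-r}.$$

For fixed $w$, summing over $z$ and $z'$ bounds the second-moment contribution by $CK^{-2}\theta^{2r}(V+\rho K)(V'+\rho K)$. Summing over the $K+1$ possible levels of $w$ gives at most $C(V+1)(V'+1)/K$.

**Correction.** These bounds and (5) prove the claim for $\tilde m$. Finally,

$$m*m'-X=(M^2-I)^{-1}\big[(\mathcal S^2-I)(\tilde m-X)+(\mathcal S^2X-M^2X)\big].$$

The first part is a bounded combination of centered errors of $\tilde m$. By (4), the second is centered with second moment at most $C\rho$. ∎

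### B.2 Realization with node states

Say that an edge function is *represented* by node channels $(f,g)$ if its value on $u\to v$ is $f(u)+g(v)$.

**Lemma 8.** *The estimator $m_1$ is represented by filters of $Y$ of order $O(K)$. Given representations of $m$ and $m'$, a representation of $m*m'$ is obtained by filters of order $O(K)$, a nodewise bilinear map, and another filter of order $O(K)$. This uses $O(K)$ channels.*

*Proof.* If $(f,g)$ represents $F$, then $(Af+(d-1)g,\,-f)$ represents $\mathcal SF$. This handles $m_1$, the $t^r$, and the $\mathcal St^r$.

For any edge function $F$, let $F_{\rm in}(v)$ and $F_{\rm out}(v)$ be its sums over edges entering and leaving $v$. Applying $(\mathcal SF)(u\to v)=F_{\rm in}(u)-F(v\to u)$ twice gives

$$(\mathcal S^2F-F)(u\to v)=(AF_{\rm in}-F_{\rm out})(u)-F_{\rm in}(v).$$

If $F$ is the product of scalar functions represented by $(f,g)$ and $(f',g')$, then

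$$F_{\rm in}=A(ff')+g\,Af'+g'Af+d\,gg',\qquad F_{\rm out}=d\,ff'+f\,Ag'+f'Ag+A(gg').$$

Thus $(\mathcal S^2-I)F$ is represented by filters of nodewise products. Now

$$(d-1)(d-2)\,y^r=\beta(\mathcal St^r,\mathcal St'^{\,r})-\mathcal S\beta(t^r,t'^{\,r}),$$

and $\mathcal S^2-I$ commutes with $\mathcal S$ and with constant matrices. Substitution into (6) proves the claim, with boundedly many channels for each $r$. ∎

Given a represented $V$-estimator, output $\hat x_o=d^{-1}\sum_{u\in N(o)}P_2m(u\to o)$. This is one more linear filter. Since $P_2X_u=x_o$ unless the edge is rewired, its risk is at most $C(V+\rho)$.

### B.3 Choosing the orders

Choose $\varepsilon'\in(0,1)$ so that $V,\rho\le\varepsilon'$ gives risk at most $\varepsilon$. The condition on $\rho$ holds when $H_0$ is large.

Construct $m_1$ with parameter $K_1$, and $m_{\ell+1}=m_\ell*m_\ell$ with parameter $K_{\ell+1}$. Merging consecutive filters in Lemma 8 realizes the output from $m_L$ as an $L$-layer quadratic network. Its total filter order is $O(\sum_\ell K_\ell)$.

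Lemmas 6 and 7 provide a constant $C_1\ge1$ with the following property. Suppose $K_\ell\ge C_1/\varepsilon'$ and $\rho K_\ell\le\varepsilon'/C_1$ for all $\ell$. Then, by induction, $m_\ell$ is a $\max(v_\ell,\varepsilon')$-estimator whenever

$$v_1\ge\frac{C_1}{\delta K_1},\qquad v_{\ell+1}\ge\frac{C_1v_\ell^2}{K_{\ell+1}}. \tag{8}$$

*Proof of Theorem 2(1).* Take every $K_\ell$ equal to $K=\lfloor aH\rfloor$. For a small constant $a=a(B,\varepsilon,L)$ and large $H$, the order conditions and reach bound hold. With $D=2^{L-1}$, equality in (8) gives

$$v_L=\frac{C_1^{2D-1}}{\delta^DK^{2D-1}}.$$

This is at most $\varepsilon'$ when $\delta\ge CH^{-(2-1/D)}$ for a sufficiently large $C$. ∎

*Proof of Theorem 3(2).* Put $K=aH$ for a small constant $a$, and take

$$K_\ell=\lceil2^{-\ell}K\rceil+\lceil C_1/\varepsilon'\rceil,\qquad L=1+\lceil\log_2\log_2(K/\varepsilon')\rceil.$$

The order conditions hold for large $H$. The total order is $O(K+L/\varepsilon')$, which is at most $R$.

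In (8), use $v_1=2C_1/(\delta K)$ and $v_{\ell+1}=C_12^{\ell+1}v_\ell^2/K$. The numbers $u_\ell=C_12^{\ell+2}v_\ell/K$ satisfy

$$u_{\ell+1}=u_\ell^2,\qquad u_1=16C_1^2/(\delta K^2).$$

If $\delta\ge32C_1^2/K^2$, then $v_L\le K2^{-2^{L-1}}\le\varepsilon'$. ∎

*Proof of Theorem 4.* Take $K=\lfloor a\min(R/\log R,1/\rho)\rfloor$ and instead iterate $m_{i+1}=m_1*m_i$. Let $V_i$ be the resulting variance bounds. Lemma 7 gives

$$V_{i+1}\le\alpha V_i+\alpha+C\rho K,\qquad\alpha=C(V_1+1)/K.$$

Choose $a$ so that $C\rho K\le\varepsilon'/8$. If $K$ and $\delta K^2$ exceed suitable constants, then $\alpha\le\varepsilon'/8$ and $V_1\le K$. Hence $V_i\le2^{1-i}K+\varepsilon'/2$, and $O(\log K)$ iterations suffice. The reach is $O(K\log K)\le R$ after decreasing $a$ if necessary.

The first layer computes all filtered channels of $m_1$ required in Lemma 8; call them $h$. Each later operation is either a fixed filter or multiplication of a propagated channel by a coordinate of $h$. These operations form one gated filter (3). ∎

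## C PROOFS OF THE LOWER BOUNDS

Since $\mathbb E\|x_o\|^2\ge2/3$, a predictor based on an observation $O$ has risk at least

$$1-\tfrac32\,\mathbb E\|\mathbb E[x_o\mid O]\|^2. \tag{9}$$

We will also use that the law of $Y_v$ given its label has $\chi^2$-divergence at most $e^{2\delta}-1\le C\delta$ from its unconditional law. This follows from convexity and the formula for two Gaussians.

### C.1 One filter

*Proof of Proposition 1.* Let $n_r\asymp\theta^{-2r}$ be the number of vertices at distance $r$ from $o$.

**Nonlinearity after propagation.** The output is a function of the sphere sums $O_r=\sum_{\operatorname{dist}(o,w)=r}Y_w$, for $r\le R$. Let $\mathcal C$ be the set of vertices joined to $o$ by edges that were not rewired. Let $s_r$ be the sum of $x_w$ over $\mathcal C$ at distance $r$.

The sequence $(O_r-\sqrt\delta\,s_r)_r$ is independent of $\sigma(o)$. Given the labels and rewiring, the $O_r$ are independent Gaussians with covariance $n_rI$. Convexity of relative entropy therefore bounds the mutual information by

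$$I(\sigma(o);O)\le\frac\delta2\sum_{r=0}^R\frac{\mathbb E\|s_r\|^2}{n_r}.$$

Identity (4) also holds for $X^{\mathcal C}=X\mathbf 1_{\mathcal C}$. For a child $a$ of $u$, replace $\omega_a$ by

$$\mathbf 1_{\{u\in\mathcal C\}}\big(\mathbf 1_{\{ua\text{ not rewired}\}}-(1-\rho)\big)X_a^\circ.$$

These terms are orthogonal, and have second moment at most $C\rho(1-\rho)^i$ at depth $i$ below a neighbor of $o$. At such a neighbor,

$$\mathbb E\|\mathcal S^jX^{\mathcal C}\|^2\le C\theta^{-2j}\Big[(1-\rho)^{2j}+\sum_{i=1}^j\rho(1-\rho)^{2j-i}\Big]\le C\theta^{-2j}(1-\rho)^j.$$

Thus $\mathbb E\|s_r\|^2\le Cn_r(1-\rho)^r$, and the mutual information is at most $C\delta H$. Pinsker's inequality and (9) give the claim.

**Nonlinearity before propagation.** An output coordinate has the form $f=\sum_r\sum_{\operatorname{dist}(o,w)=r}f_r(Y_w)$. Put $v_r=\operatorname{Var}f_r(Y_w)$. By Cauchy–Schwarz, conditioning on $\sigma(w)$ changes the mean of $f_r(Y_w)$ by at most $C\sqrt{\delta v_r}$.

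We may assume $\delta$ is small, since otherwise the claim is trivial. Conditioning on all labels then gives $\operatorname{Var}f\ge\frac12\sum_rn_rv_r$. By Lemma 5, the covariance of $f$ with a coordinate of $x_o$ has absolute value at most

$$C\sum_rn_r((1-\rho)\theta)^r\sqrt{\delta v_r}\le C\Big(\delta H\sum_rn_rv_r\Big)^{1/2}.$$

Hence $f$ explains at most $C\delta H$ of that coordinate's variance. ∎

### C.2 Polynomial predictors

We use Theorem 2.2 of Schramm & Wein (2022). Let $x\in\mathbb R$ and $Z\in\mathbb R^N$ be bounded random variables, and let $Y=Z+\xi$ with $\xi$ an independent standard Gaussian. For every polynomial $f$ of degree at most $D$,

$$\big(\mathbb E\,xf(Y)\big)^2\le\mathbb Ef(Y)^2\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}, \tag{10}$$

where $\kappa_\alpha$ is the joint cumulant of $x$ and $\alpha_i$ copies of each $Z_i$.

**Lemma 9** (Cumulants decay along the spanning tree). *Let $j\ge1$, and suppose the subtree spanning $o,v_1,\dots,v_j$ has $E$ edges. Functions of the labels at these vertices, each bounded by one, have joint cumulant of absolute value at most*

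$$(Cj)^{4j}\big((1-\rho)\theta\big)^E.$$

*Proof.* We use an analyticity argument in the spirit of cluster estimates in statistical mechanics. Call a vertex *key* if it is one of $o,v_1,\dots,v_j$ or a branching point of the spanning subtree. Key vertices divide that subtree into at most $2j-1$ paths, which we call segments.

Record the root label and the first and last state on each segment. Their joint law is a product of the root law, probability kernels at the key vertices, and a kernel $T^{r_e-1}$ for each segment $e$ of length $r_e$. Write $T^{r_e-1}=\Pi+\Delta_e$. By Lemma 5, the rows of $\Delta_e$ have $\ell^1$ norm at most $C_0((1-\rho)\theta)^{r_e}$, with $C_0\ge1$. Put

$$a_e=\big(C_0\,j\,((1-\rho)\theta)^{r_e}\big)^{-1}.$$

On every segment with $a_e>1$, replace the kernel by $\Pi+z_e\Delta_e$ with $z_e\in\mathbb C$. The resulting complex measure has total mass one. Define its cumulant $\kappa(z)$ by the usual formula

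$$\kappa=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{S\in\mathcal P}\mathbb E\prod_{i\in S}F_i,$$

where $F_0,\dots,F_j$ are the given functions and $\mathcal P$ ranges over partitions of $\{0,\dots,j\}$. This is a polynomial in $z$.

At $z_e=0$, the measure factors across segment $e$, and each side contains one of the given functions. The cumulant therefore vanishes. Hence $\kappa(z)$ is divisible by $\prod_ez_e$.

For $|z_e|\le a_e$, the total variation of the measure is at most $(1+1/j)^{2j}\le e^2$. It follows that $|\kappa(z)|\le(e^2(j+1))^{j+1}$. The maximum principle, applied to $\kappa(z)/\prod_ez_e$, gives

$$|\kappa(\mathbf 1)|\le(e^2(j+1))^{j+1}\prod_{a_e>1}a_e^{-1}.$$

Including the remaining segments only increases the product. Substituting the values of $a_e$ proves the lemma. ∎

**Proposition 10.** *A predictor of reach $R$ that is a polynomial of degree at most $D$ in the features has risk at least*

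$$1-\sum_{j=1}^D(Cj)^{Cj}\,\delta^jH^{2j-1}.$$

*Proof.* Apply (10) to each coordinate of $x_o$, with $Z=(\sqrt\delta\,e_{\sigma(v)})_v$ on the $R$-hop neighborhood. The term $\alpha=0$ vanishes. By Lemma 9, the terms with $|\alpha|=j$ total at most

$$(q\delta)^j(Cj)^{8j}\sum_{v_1,\dots,v_j}\big((1-\rho)\theta\big)^{2E(v_1,\dots,v_j)}.$$

To specify a tuple, first choose a rooted tree on at most $2j$ key vertices and the positions of the $v_i$ in it. There are at most $(2j)^{3j}$ choices. Then choose the length and route of each segment. A segment contributes at most

$$\sum_{r=1}^Rd(d-1)^{r-1}\big((1-\rho)\theta\big)^{2r}\le\tfrac32H.$$

There are at most $2j-1$ segments, which gives the stated bound on the explained variance. ∎

*Proof of Theorem 2(2).* The network has degree at most $D=2^{L-1}$. If $\delta\le cH^{-(2-1/D)}$ with $c\le1$, then

$$\delta^jH^{2j-1}\le cH^{j/D-1}\le c\qquad(1\le j\le D).$$

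Choose $c$ small in Proposition 10. ∎

*Proof of Theorem 3(3).* We may assume $b\ge1$. The sum in Proposition 10 is at most $H^{-1}D(CD)^{CD}b^D$. If it is at least $\varepsilon$, then $D=\Omega(\log H/\log\log H)$. Since $D=2^{L-1}$, the claim follows. ∎

### C.3 Arbitrary local predictors

*Proof of Theorem 3(1).* We bound the information carried by one branch and then combine the branches at the root.

**Likelihood ratios.** Let $\mathbb P_\eta^k$ be the law of the features in the first $k$ levels of a branch with state $\eta$. Put $\bar{\mathbb P}^k=\sum_\eta\pi(\eta)\mathbb P_\eta^k$ and

$$\zeta(\eta)=\frac{d\mathbb P_\eta^k}{d\bar{\mathbb P}^k}-1,\qquad s_k=\bar{\mathbb E}^k\|\zeta\|^2,$$

using the norm from Lemma 5. The random function $\zeta$ has $\pi$-mean zero, is centered under $\bar{\mathbb P}^k$, and is bounded by $1/\min\pi$. Also $s_0=0$.

For a branch with $k+1$ levels, let $\mathbb Q$ be the product of the unconditional law of its top feature and $d-1$ copies of $\bar{\mathbb P}^k$. Let $\zeta_1,\dots,\zeta_{d-1}$ belong to the children. Let $\zeta_0$ be the corresponding centered likelihood ratio of the top feature. Under $\mathbb Q$, these functions are independent, bounded and centered, and $\mathbb E_{\mathbb Q}\|\zeta_0\|^2\le C\delta$.

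With $\eta_i$ denoting the children's states, the density of $\mathbb P_\eta^{k+1}$ with respect to $\mathbb Q$ is

$$Z(\eta)=(1+\zeta_0(\eta))\,\mathbb E\Big[\prod_{i\ge1}(1+\zeta_i(\eta_i))\,\Big|\,\eta\Big],$$

where the expectation is over the states only. Expanding gives

$$Z=1+\zeta_0+\sum_{i\ge1}T\zeta_i+\sum_{|I|\ge2}F_I,$$

with $F_I$ multilinear in $(\zeta_i)_{i\in I}$ and with bounded coefficients. The linear terms have $\pi$-mean zero. Thus the $\pi$-average of $Z$ is $\bar Z=1+U$, where $U=\sum_{|I|\ge2}\pi(F_I)$.

**The recursion.** Put $\Delta=Z-\bar Z$. Since $1/\bar Z=1-U+U^2/\bar Z$,

$$s_{k+1}=\mathbb E_{\mathbb Q}\frac{\|\Delta\|^2}{\bar Z}=\mathbb E_{\mathbb Q}\|\Delta\|^2-\mathbb E_{\mathbb Q}\big[\|\Delta\|^2U\big]+\mathbb E_{\mathbb Q}\Big[\frac{\|\Delta\|^2}{\bar Z}U^2\Big].$$

We bound the three terms in order.

- Multilinear terms with different index sets are orthogonal. By Lemma 5 and $(d-1)\theta^2=1$, the first term is at most $(1-\rho)^2s_k+C\delta+C(s_k+\delta)^2$.
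- Each monomial in $\|\Delta\|^2U$ involves at least two indices. Its expectation vanishes if an index occurs exactly once. Otherwise, independence and boundedness bound its absolute value by $C(s_k+\delta)^2$.
- Both $\bar Z$ and the new centered likelihood ratio $\Delta/\bar Z$ are bounded. Hence the third term is at most $C\,\mathbb E_{\mathbb Q}U^2\le C(s_k+\delta)^2$.

Therefore, for a constant $C_2$,

$$s_{k+1}\le(1-\rho)^2s_k+C_2(\delta+s_k^2).$$

Suppose $\delta\le(2C_2H)^{-2}$. Induction on $k\le R$ gives

$$s_k\le2C_2\delta\sum_{i<k}(1-\rho)^{2i}\le2C_2\delta H\le\sqrt\delta,$$

because the last inequality makes $s_k^2\le\delta$ at the next step.

**The root.** Apply the same expansion with $d$ branches and with $\sigma(o)$ in place of $\eta$. It bounds the second moment of the centered likelihood ratio of the whole neighborhood by $C(\delta+s_R)$. That ratio, divided by $q$, is the vector $\mathbb E[x_o\mid O]$. By (9), the risk is at least $1-C\delta H\ge1-C/H$. ∎
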